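# Lossless Encodings of SQL Tables with Null Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Horizontal decomposition replaces a table having $n$ nullable columns by $2^n$ null-free tables. We ask which other schemas can take its place, when encoding and decoding are written in the relational algebra with SQL null values. Our schemas have typed columns and NOT NULL and CHECK constraints, but no keys, and values are compared only for equality. We show that one schema can be stored in another exactly when the maximal monomials in the difference of their row-counting polynomials have positive coefficients, and that the encoding can then work row by row. For columns of a single type, we determine the least number of null-free tables of arity at most $n$ for each number of constants; with $O(n)$ constants, two tables suffice. Without CHECK constraints and with arbitrarily many types, deciding whether an encoding exists is coNP-complete, whereas it is polynomial without null values. Finally, with two types, some encodings can be performed by a computable generic query but not in the algebra. This separates Hull's generic and calculous dominance, even for schemas with no constraints and no null values.

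## 1. Tables with Null Values and Tables without Them

This paper is about the room that null values take up in a relational schema. Franconi and Tessaris (2022) characterise the first-order fragment of SQL by an algebra $\mathcal{RA}^{\mathsf N}$, and explain the null value $\mathsf N$ through *horizontal decomposition*: a table is split into one null-free table for each set of columns that may be filled in. Nothing is lost, and the algebra can translate in both directions. But the number of tables is exponential. Is this necessary? Which other schemas could hold the same data?

Consider the following table:

```sql
CREATE TABLE r ( c1 TEXT NULL, c2 TEXT NULL );
```

Its decomposition has four tables. Replacing $\mathsf N$ by a default string would need only one, but it fails as soon as that string occurs in the data. Two binary null-free tables are enough, however. The first receives the rows without nulls. The second receives the other rows, rewritten with three string constants $0,1,2$:

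| row of `r` | stored as |
|---|---|
| $\langle v,\mathsf N\rangle$ | $\langle v,0\rangle$ |
| $\langle \mathsf N,v\rangle$, for $v\ne 0$ | $\langle 1,v\rangle$ |
| $\langle \mathsf N,0\rangle$ | $\langle 2,1\rangle$ |
| $\langle \mathsf N,\mathsf N\rangle$ | $\langle 2,2\rangle$ |

This rewriting is injective even when $0,1,2$ occur in the data. Now try a second table:

```sql
CREATE TABLE s ( c1 TEXT NULL, c2 TEXT NOT NULL, c3 INTEGER NOT NULL );
```

We would like to declare `c1` as NOT NULL. In exchange we allow any number of auxiliary tables of any arity, each having only TEXT columns or only INTEGER columns. The new schema can have far more instances than the old one. Nevertheless, we shall see that every translation written in the algebra loses information. On the other hand, a computable query which also tests only equalities can do the job with two auxiliary tables.

These are questions about *information capacity*, in the sense of Hull (1986). For null-free schemas, Hull distinguished dominance by first-order mappings (*calculous*), by arbitrary isomorphism-preserving mappings (*generic*), and by counting instances (*absolute*). He used constants to pack several relations into a wider one, showed that counting does not imply generic dominance, and proved that constraint-free schemas are equivalent only if they are identical up to renaming and reordering. Albert et al. (1999) extended the last result to keys, for conjunctive mappings. Groz et al. (2026) classified generic dominance for one binary relation with keys and inclusion dependencies, and for one ternary relation with keys; they observe that all the dominances they find are calculous. To the best of our knowledge, neither an exact criterion for calculous dominance nor a separation from generic dominance was known for constraint-free schemas, even in the absence of null values.

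Our results, all for schemas without keys, are the following.

a) Dominance in $\mathcal{RA}^{\mathsf N}$ is determined by the signs of the maximal monomials of one polynomial. If a lossless encoding exists, there is one which rewrites each row separately (Theorem 1).

b) A table with $n\ge2$ nullable columns of one type needs exactly $\lceil(1+1/c)^n\rceil$ null-free tables of arity at most $n$ when $c\geq1$ constants are available, and $2^n$ when none is. If only instances with at least $n$ distinct values must be recovered, the number without constants drops to the Bell ratio $\lceil B_{n+1}/B_n\rceil$ (Theorem 2).

c) For schemas without CHECK constraints, with the types as part of the input, dominance is coNP-complete. If no table repeats a type, it takes quasi-polynomial time, which is optimal under the Exponential Time Hypothesis (Theorem 3).

d) Generic and calculous dominance agree over one type and differ over two (Theorem 4 and Corollary 2).

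Section 2 introduces the polynomial of a schema. Sections 3 to 6 prove the four results in order, and Section 7 discusses their limits.

## 2. SQL Schemas and Their Polynomials

There are $d$ *types*, which are disjoint countably infinite sets of values. Every value can be named by a constant; $\mathsf N$ is neither a value nor a constant. A *table* has a possibly empty list of columns, each with a type and each either nullable or NOT NULL. It may have CHECK constraints, which are Boolean combinations of IS NULL tests and of equalities between columns and constants. A *schema* is a finite set of tables. It is *plain* if it has no CHECK constraint, and *classical* if it is plain and has no nullable column.

A *fact* is an expression $R(t)$, where $t$ is a row that the declaration of $R$ permits. An *instance* is a finite set of facts. A fact or instance is *over* $D$ if all its values lie in $D$; it may also contain $\mathsf N$.

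The algebra $\mathcal{RA}^{\mathsf N}$ is built from table names and the singletons $\langle v\rangle$ and $\langle\mathsf N\rangle$ by projection, product, union, difference, and the selections $\sigma_{i=v}$ and $\sigma_{i=j}$. A selection fails when a compared entry is $\mathsf N$, while the other operators treat $\mathsf N$ like a value. Thus $e-\sigma_{i=i}e$ selects the rows with a null in position $i$.

**Definition 1 (Dominance).** An *algebraic mapping* from $\mathcal S$ to $\mathcal T$ gives an $\mathcal{RA}^{\mathsf N}$ expression over $\mathcal S$ for each table of $\mathcal T$, such that every instance of $\mathcal S$ is sent to an instance of $\mathcal T$. It is an *encoding* if some algebraic mapping from $\mathcal T$ to $\mathcal S$, the *decoding*, is a left inverse of it. We write $\mathcal S\preceq\mathcal T$ if an encoding exists. An encoding is *row-wise* if it is induced by an injection from the facts of $\mathcal S$ to those of $\mathcal T$. ∎

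For classical schemas, $\preceq$ is the algebraic form of Hull's calculous dominance.

Vectors in $\mathbb N^d$ are ordered componentwise, and $|\gamma|=\sum_i\gamma_i$. We write
$$x^\gamma=\prod_i x_i^{\gamma_i},\qquad (x)_\gamma=\prod_i x_i(x_i-1)\cdots(x_i-\gamma_i+1).$$
Let $Z$ be a finite set of values which contains the constants of $\mathcal S$ and has $z_i$ values of type $i$. A *$Z$-permutation* is a type-preserving permutation of the values which fixes $Z$ pointwise; it leaves $\mathsf N$ unchanged. It maps facts to facts.

**Definition 2 (Shapes).** A *shape* is an orbit of facts under the $Z$-permutations. The *weight* of a fact, and of its shape, is the vector counting its distinct values outside $Z$, type by type. With $a^Z_{\mathcal S}(\gamma)$ the number of shapes of weight $\gamma$, the *polynomial of* $\mathcal S$ is
$$P_{\mathcal S}(x)=\sum_\gamma a^Z_{\mathcal S}(\gamma)\,(x-z)_\gamma .\qquad ∎$$

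A shape records the table, the positions of $\mathsf N$ and of each element of $Z$, and the equalities among the other positions. Within its shape, a fact is determined by its *list*: its distinct values outside $Z$, sorted by type and then by first occurrence. Hence, if $D\supseteq Z$ has $m_i$ values of type $i$, there are exactly $P_{\mathcal S}(m)$ facts over $D$. In particular $P_{\mathcal S}$ does not depend on $Z$. For classical schemas this is the count behind Hull's absolute dominance.

**Example 1.** A plain table contributes a product, with a factor $x_i$ for each NOT NULL column of type $i$ and a factor $1+x_i$ for each nullable one. Horizontal decomposition amounts to expanding this product. With $x$ for TEXT and $y$ for INTEGER, the tables of Section 1 have the polynomials $(1+x)^2$ and $x^2y+xy$. ∎

Call $\alpha$ a *maximal exponent* of $Q=\sum_\beta q_\beta x^\beta$ if $q_\alpha\ne0$ and $q_\beta=0$ for all $\beta>\alpha$. In that case $q_\alpha$ is a *maximal coefficient*. Minimal exponents and coefficients are defined dually.

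**Lemma 1.** *Write $Q=\sum_\gamma\delta_z(\gamma)(x-z)_\gamma$.*

1. *The maximal vectors $\alpha$ with $\delta_z(\alpha)\neq0$ are the maximal exponents of $Q$, and for them $\delta_z(\alpha)=q_\alpha$.*
2. *If all maximal coefficients of $Q$ are positive, then $\delta_z\ge0$ for $z=(c,\dots,c)$ and all large $c$.*

*Proof.* The difference $(x-z)_\gamma-x^\gamma$ involves only exponents below $\gamma$. So the change of basis and its inverse are unitriangular for the componentwise order, which gives the first claim.

By Newton's formula, $\delta_z(\gamma)$ is the $\gamma$-th forward difference of $Q$ at $z$, divided by $\prod_i\gamma_i!$. The monomial $q_\beta x^\beta$ contributes nothing unless $\beta\geq\gamma$. Otherwise it contributes a polynomial in $c$ with leading term $q_\beta\prod_i\binom{\beta_i}{\gamma_i}c^{|\beta|-|\gamma|}$. Among the $\beta\ge\gamma$ with $q_\beta\ne0$, those with largest $|\beta|$ are maximal exponents. Thus $\delta_z(\gamma)$ is identically zero or eventually positive, and only finitely many $\gamma$ are of the second kind. ∎

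## 3. Characterisation of Dominance

**Theorem 1.** *For any schemas $\mathcal S$ and $\mathcal T$, the following are equivalent:*

1. *every maximal coefficient of $P_{\mathcal T}-P_{\mathcal S}$ is positive;*
2. *there is a row-wise encoding of $\mathcal S$ in $\mathcal T$;*
3. *$\mathcal S\preceq\mathcal T$;*
4. *there is an injective algebraic mapping from $\mathcal S$ to $\mathcal T$.*

Condition 1 holds vacuously for the zero polynomial. The implications $2\Rightarrow3\Rightarrow4$ are immediate, and we prove the other two in turn.

### 3.1. From Polynomials to Encodings

This direction refines Hull's use of constants as tags.

**Lemma 2.** *Let $Z$ contain the constants of both schemas. If $a^Z_{\mathcal S}(\gamma)\le a^Z_{\mathcal T}(\gamma)$ for all $\gamma$, there is a row-wise encoding which, together with its decoding, uses only constants from $Z$.*

*Proof.* Choose a weight-preserving injection from the shapes of $\mathcal S$ to those of $\mathcal T$. Send each fact to the fact of the assigned shape which has the same list. This is an injection on facts.

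The rows of a given shape are defined by a Boolean combination of the selections $\sigma_{i=j}$ and $\sigma_{i=v}$ with $v\in Z$, complements being taken by difference. A product with singletons, followed by a projection, rewrites them into the assigned shape. The union over all shapes is the encoding. The decoding is built in the same way from the inverse assignment, and it discards the unassigned shapes. ∎

*Proof of $1\Rightarrow2$.* Take $Z$ containing the constants of both schemas, with $c$ values of each type. For $Q=P_{\mathcal T}-P_{\mathcal S}$ we have $\delta_z=a^Z_{\mathcal T}-a^Z_{\mathcal S}$. For large $c$, apply Lemmas 1 and 2. ∎

### 3.2. From Encodings to Polynomials

Counting all instances is too weak here, as the table `s` shows. We first show that, on most instances, an output row depends only on input rows made of the same values. This is the extension argument from the zero–one law (Fagin, 1976), which we spell out for $\mathcal{RA}^{\mathsf N}$.

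Fix $Z$, and let $D\supseteq Z$ have exactly $m$ values of each type outside $Z$. For $A\subseteq D\setminus Z$, let $I|A$ be the set of facts of $I$ over $A\cup Z$.

**Definition 3 (Rich instances).** An instance $I$ of $\mathcal S$ over $D$ is *$k$-rich* if the following holds. Let $A\subseteq D\setminus Z$ with $|A|<k$, let $b\in D\setminus(A\cup Z)$, and let $J$ be an instance over $A\cup\{b\}\cup Z$ with $J|A=I|A$. Then, for some $b'\in D\setminus(A\cup Z)$ of the same type as $b$, renaming $b$ to $b'$ turns $J$ into $I|(A\cup\{b'\})$. ∎

**Lemma 3.** *For fixed $\mathcal S$, $Z$ and $k$, the fraction of instances over $D$ which are $k$-rich tends to $1$ as $m\to\infty$.*

*Proof.* Include each fact independently with probability $1/2$. Fix $A$, $b$, and the set of facts of $J$ which contain $b$; there are $O(m^k)$ such choices. There are at least $m-k$ candidates $b'$. Each has the prescribed facts with probability at least $2^{-w}$, where $w$ does not depend on $m$. Different candidates involve disjoint sets of facts. So the probability of failure is $O\big(m^k(1-2^{-w})^{m-k}\big)$. ∎

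**Lemma 4.** *Let $e$ have its constants in $Z$, and let all its subexpressions have arity at most $k$. Let $I,I'$ be $k$-rich. Let $\rho:A\to A'$ be a type-preserving bijection between subsets of $D\setminus Z$, extended by the identity on $Z\cup\{\mathsf N\}$, with $\rho(I|A)=I'|A'$. Then, for every tuple $t$ over $A\cup Z$,*
$$t\in e(I)\iff\rho(t)\in e(I').$$

*Proof.* We use induction on $e$, for all $\rho$ at once. For a table name, the claim follows from the hypothesis on $\rho$. Singletons, selections, products, unions and differences are immediate, because $\rho$ is injective and fixes $Z\cup\{\mathsf N\}$.

For a projection, let $t$ be the projection of $t'\in e'(I)$. The tuple $t'$ is over $D$ and has at most $k$ values. Restrict $\rho$ to the values of $t$ outside $Z$, and extend it to those of $t'$ one at a time, as follows. Let $A_0$ be the current domain and $a$ the value to add. Send $a$ provisionally to any unused $b\in D\setminus Z$ of its type, let $J$ be the image of $I|(A_0\cup\{a\})$, and replace $b$ by the value $b'$ given by the richness of $I'$. The resulting map $\rho'$ satisfies the hypothesis of the lemma. By induction $\rho'(t')\in e'(I')$, and therefore $\rho(t)\in e(I')$. The converse is symmetric. ∎

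*Proof of $4\Rightarrow1$.* Suppose that $P_{\mathcal T}-P_{\mathcal S}$ has a maximal exponent $\alpha$ with coefficient $q_\alpha<0$, and let $f$ be any algebraic mapping. Let $Z$ contain the constants of $f$ and of both schemas, and let $k$ bound the arities of the subexpressions of $f$.

Call a fact *heavy* if its weight is at least $\alpha$, and *light* otherwise. Let $h_{\mathcal S}$ and $h_{\mathcal T}$ count the heavy facts over $D$, and let $l_{\mathcal S}$ count the light facts of $\mathcal S$ over $D$. By Lemma 1, for large $m$,
$$h_{\mathcal T}-h_{\mathcal S}=\sum_{\gamma\ge\alpha}\delta_z(\gamma)\,(m,\dots,m)_\gamma=q_\alpha\,(m,\dots,m)_\alpha\le-1 .$$

Let $A$ be the set of values outside $Z$ in some light fact of $\mathcal T$. Every fact over $A\cup Z$ is light. By Lemma 4 with $\rho$ the identity, for $k$-rich $I$ the light part of $f(I)$ is therefore determined by the light part of $I$.

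Since $f(I)$ is over $D$, the mapping $f$ takes at most $2^{l_{\mathcal S}+h_{\mathcal T}}\le\frac12\,2^{l_{\mathcal S}+h_{\mathcal S}}$ values on the $k$-rich instances. By Lemma 3, for large $m$ more than half of the $2^{l_{\mathcal S}+h_{\mathcal S}}$ instances are $k$-rich. So $f$ is not injective. ∎

**Example 2.** For the table `s` and the targets proposed in Section 1, the difference of the polynomials has the form $g(x)+g'(y)-xy$. The monomial $xy$ is maximal and its coefficient is negative, whatever the auxiliary tables are. ∎

**Corollary 1.** *Two schemas dominate each other if and only if they have the same polynomial. Up to renaming and reordering, the only classical schema equivalent in this sense to a given plain schema is its horizontal decomposition.*

*Proof.* A nonzero polynomial has a maximal coefficient, which cannot have both signs. A classical schema has one table for each monomial of its polynomial, counted with multiplicity. ∎

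For two classical schemas, this is Hull's equivalence theorem for calculous mappings. The decomposition is thus forced when equivalence is required. It is far from forced when we only need to recover the data.

## 4. The Number of Null-Free Tables

In this section there is a single type, and $\mathcal U_n$ is the plain schema consisting of one table with $n\ge2$ nullable columns. We look for classical schemas with few tables, each of arity at most $n$. Without the bound on the arity, one table with additional flag columns would do. The Bell number $B_n$ counts the partitions of an $n$-element set.

**Theorem 2.** *The least number of classical tables of arity at most $n$ in which $\mathcal U_n$ can be encoded is:*

1. *$\lceil(1+1/c)^n\rceil$, if encoding and decoding may use $c\ge1$ constants;*
2. *$2^n$, if they may use no constant;*
3. *$\lceil B_{n+1}/B_n\rceil$, if they may use no constant and only instances with at least $m_0$ distinct values have to be recovered, for any fixed $m_0\geq n$.*

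*Proof.* Let $k$ be the number of tables.

(1) Let $Z$ be a set of $c$ values containing the constants. Instances over $Z$ are mapped injectively to instances over $Z$, so $(c+1)^n\le kc^n$.

Conversely, assume this inequality and take $k$ tables of arity $n$. With $u=x-c$, the difference of the polynomials is
$$k(u+c)^n-(u+c+1)^n=\sum_j\binom nj\big(kc^{\,j}-(c+1)^j\big)u^{n-j}.$$
All these coefficients are nonnegative, and each power of $u$ is a nonnegative combination of the falling factorials $(u)_i$. So Lemma 2 applies.

(2) Counting the instances over a single value gives $k\geq2^n$. Horizontal decomposition attains this bound.

(3) Take $Z=\emptyset$. A classical table of arity at most $n$ has at most $B_n$ shapes. The schema $\mathcal U_n$ has $B_{n+1}$ shapes, one for each partition of $\{0,1,\dots,n\}$, where the block of $0$ marks the null positions.

For the lower bound, let $|D|=m_0$. There are $2^{B_{n+1}}$ instances of $\mathcal U_n$ over $D$ which are invariant under all permutations of $D$, and all but two of them contain every value of $D$. A mapping without constants preserves invariance. Hence $2^{B_{n+1}}-2\le2^{kB_n}$. Since $B_{n+1}\geq5$, this gives $B_{n+1}\le kB_n$.

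For the upper bound, assume $B_{n+1}\le kB_n$ and take $k$ tables of arity $n$. Let $s_j$ count the partitions of an $n$-element set into $j$ blocks. The target has $ks_j$ shapes of weight $j$, and $\mathcal U_n$ has $u_j=s_j+(j+1)s_{j+1}$.

The polynomial $\sum_js_jx^j$ has only real roots (Harper, 1967), so Newton's inequalities give $js_j^2\ge(j+1)s_{j-1}s_{j+1}$. Thus $u_j/s_j$ is nonincreasing for $1\le j\le n$. As $s_0=0$ and $u_0=1$, the numbers $ks_j-u_j$ are first negative and then nonnegative. Their sum is nonnegative, and hence so is every sum $\sum_{j\ge i}(ks_j-u_j)$. Matching shapes in order of decreasing weight now gives an injection from the shapes of $\mathcal U_n$ to those of the target which never lowers the weight.

Encode a row with list $(v_1,\dots,v_j)$ by all the rows of the assigned shape whose lists start with $v_1,\dots,v_j$ and continue with values occurring in the instance. There is at least one such row if the instance has at least $n$ values. The decoding recognises the shape and truncates the list. Both mappings are written as in Lemma 2, using also products with the set of values of the instance. ∎

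**Example 3.** One table never suffices, and two suffice with $\lceil n/\ln2\rceil$ constants. For ten nullable columns and no constants, the $1024$ tables of the decomposition are necessary. But $\lceil678570/115975\rceil=6$ tables are enough for all instances with at least ten distinct values. ∎

Horizontal decomposition is advocated by Date and Darwen (2010). Wang (2023) and Aref et al. (2026) remove null values with $n+1$ tables by giving each row a fresh identifier. The algebra cannot create identifiers, so those translations fall outside Definition 1.

## 5. Deciding Dominance

A schema with null values describes its polynomial succinctly, so the criterion of Theorem 1 need not be easy to check. We assume that schemas are written out column by column, and we denote the size of the input by $L$. Unless stated otherwise, the types are part of the input.

**Theorem 3.** *Deciding $\mathcal S\preceq\mathcal T$ is:*

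1. *in polynomial time for classical schemas, and for plain schemas over a fixed number of types;*
2. *coNP-complete for plain schemas, although their equivalence is decidable in polynomial time;*
3. *possible in time $L^{O(\log L)}$ for plain schemas in which no table has two columns of the same type, and impossible for them in time $L^{o(\log L)}$ under the Exponential Time Hypothesis;*
4. *PP-complete for schemas with CHECK constraints over any fixed number $d\ge1$ of types.*

Completeness refers to deterministic polynomial-time many-one reductions.

### 5.1. Upper Bounds

For plain schemas write
$$Q=P_{\mathcal T}-P_{\mathcal S}=\sum_R\epsilon_R\prod_if_{R,i}(x_i),$$
where $R$ ranges over the tables of both schemas and $\epsilon_R=\pm1$. Let $f_{R,i,j}$ be the coefficient of $x_i^j$ in $f_{R,i}$.

**Lemma 5.** *For plain schemas, one can test in polynomial time whether $Q=0$, and whether a given $\alpha$ is a maximal exponent with negative coefficient.*

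*Proof.* Both $q_\alpha=\sum_R\epsilon_R\prod_if_{R,i,\alpha_i}$ and
$$\sum_{\beta\ge\alpha}q_\beta^2=\sum_{R,R'}\epsilon_R\epsilon_{R'}\prod_i\sum_{j\ge\alpha_i}f_{R,i,j}\,f_{R',i,j}$$
are computable in polynomial time. We have $Q=0$ when this sum vanishes for $\alpha=0$. The second test asks that $q_\alpha<0$ and that the sum equal $q_\alpha^2$. ∎

Polynomial-time identity testing for sums of this form is well known; see Saxena (2008).

*Proof of the upper bounds in Theorem 3.* (1) For classical schemas $Q$ is given as a list of monomials. For fixed $d$ there are polynomially many $\alpha$ to test.

(2) To refute dominance, guess $\alpha$ and apply Lemma 5. Equivalence means $Q=0$, by Corollary 1.

(3) Let there be $s$ tables, and let $\alpha\in\{0,1\}^d$ be a maximal exponent. The partial derivative $\partial^\alpha Q$ is the nonzero constant $q_\alpha$. A table which lacks a type of $\alpha$ contributes nothing to this derivative. Any other table $R$ contributes, up to sign, a product of $w_R$ factors $x_i$ or $1+x_i$ in distinct variables, where $w_R$ counts its columns with types outside $\alpha$.

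Choose each $x_i$ uniformly and independently in $\{0,-1\}$. Such a product is nonzero with probability $2^{-w_R}$, while the sum is never zero. So $\sum_R2^{-w_R}\ge1$, and $w_R\le\log_2s$ for some $R$. Every maximal exponent therefore arises from a table by deleting at most $\log_2s$ columns, and we test all these candidates. A similar estimate is used for monotone dualisation by Fredman and Khachiyan (1996).

(4) Let $Z$ be the set of constants of the schemas. A shape has a canonical description of polynomial size, which can be checked against the constraints in polynomial time. So $a^Z_{\mathcal S}(\gamma)$ is a #P function. The signs of the polynomially many numbers $a^Z_{\mathcal T}(\gamma)-a^Z_{\mathcal S}(\gamma)$ are given by nonadaptive PP queries, and they decide dominance by Lemma 1 and Theorem 1. Finally, PP is closed under polynomial-time truth-table reductions (Fortnow and Reingold, 1996). ∎

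### 5.2. Lower Bounds

A *term* is an expression $\pm\prod_iy_i^{a_i}(1+y_i)^{b_i}$, with exponents written in unary. Sums of terms are written as lists, so that an integer coefficient has to be obtained by repetition.

**Lemma 6.** *From a sum of terms $F$ one can compute in polynomial time plain schemas such that $\mathcal S\preceq\mathcal T$ if and only if all minimal coefficients of $F$ are positive. If $a_i+b_i\le1$ throughout, no table repeats a type.*

*Proof.* Let $e$ be the largest $a_i+b_i$. For each term create a table with $e-a_i-b_i$ NOT NULL columns and $b_i$ nullable columns of type $i$. Put it in $\mathcal T$ if its sign is positive, and in $\mathcal S$ otherwise. Then $P_{\mathcal T}-P_{\mathcal S}=F(1/x_1,\dots,1/x_d)\prod_ix_i^e$, which reverses the order of the exponents. Apply Theorem 1. ∎

The reduction for coNP-hardness needs exponentially large coefficients, and we cannot afford that many tables. The next lemma simulates them. Write $F\equiv F'$ if the two polynomials agree on all square-free monomials; this relation respects sums and products. For a set $Y$ of variables, $y^Y$ denotes their product.

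**Lemma 7.** *For each $n\ge1$ there are a nonempty set of variables $Y_n$ and an integer $\kappa_n>0$ with the following property. Given $n$ and an integer $c$ with $|c|<2^n$, one can compute in time polynomial in $n$ a sum of terms $M_n(c)$ over $Y_n$ such that*
$$M_n(c)\equiv\kappa_n\,c\;y^{Y_n}.$$

*Proof.* Put $r=\lceil\sqrt{2n}\rceil+1$, $p=\binom r2\geq n$ and $n'=\lfloor n^{2/3}\rfloor$. Fix $n_0\geq1$ such that $r!<2^{n'}$ and $r^3\le n^2$ for all $n>n_0$. For $n\le n_0$, take one variable $y$, set $\kappa_n=1$, and use $|c|$ copies of $\pm y$.

For $n>n_0$, consider the Vandermonde determinant
$$h(u)=\det\big(u^{ij}\big)_{0\le i,j<r}=\prod_{0\le i<j<r}(u^j-u^i)=\sum_{0\le\lambda<r^3}h_\lambda u^\lambda .$$
The determinant form gives $|h_\lambda|\le r!$. The product form gives $h(\exp t)=t^p\prod_{i<j}(j-i)+O(t^{p+1})$. Hence
$$\sum_\lambda h_\lambda\lambda^i=0\quad(0\le i<p),\qquad\kappa:=\sum_\lambda h_\lambda\lambda^p>0 .$$

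Take new variables $w_1,\dots,w_p$, and for $0\le j<n$ let
$$W_{\lambda,j}=\prod_{i\le j}(1+w_i)^{2\lambda}\prod_{i>j}(1+w_i)^{\lambda}.$$
The coefficient of $\prod_{i\in J}w_i$ in $W_{\lambda,j}$ is $2^{|J\cap\{1,\dots,j\}|}\lambda^{|J|}$. Therefore $\sum_\lambda h_\lambda W_{\lambda,j}\equiv\kappa\,2^jw_1\cdots w_p$.

Write $|c|=\sum_{j\in C}2^j$ in binary, and define
$$M_n(c)=\operatorname{sign}(c)\sum_{j\in C}\sum_\lambda M_{n'}(h_\lambda)\,W_{\lambda,j}.$$
This has the required property, with $Y_n=Y_{n'}\cup\{w_1,\dots,w_p\}$ and $\kappa_n=\kappa\kappa_{n'}$. The largest number $t(n)$ of terms satisfies $t(n)\le n^3\,t(n')$, so $t(n)=O(n^9)$. There are $O(n)$ variables, and the exponents are $O(n^{3/2})$. The numbers $h_\lambda$ are computed in polynomial time from the product form. ∎

The product $h$ is the one used by Atkinson (1961) for a problem of Erdős and Szekeres. What matters here is that its order of vanishing is almost the square of the bit length of its coefficients. The interpolation in the next proof follows Ben-Or's formula for the elementary symmetric polynomials (see Nisan and Wigderson, 1997).

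*Proof of the lower bounds in Theorem 3.* (2) Let $(V,E)$ be a graph and let $1\le k\le|V|$. Put $Y=Y_{k+1}$, take a new variable $y_v$ for each vertex, and let
$$F_0=-\sum_{\lambda=0}^kM_{k+1}\Big((-1)^{k-\lambda}\tbinom k\lambda\Big)\prod_{v\in V}(1+y_v)^\lambda .$$
The number $\operatorname{sur}(j,k)=\sum_\lambda(-1)^{k-\lambda}\binom k\lambda\lambda^j$ counts the surjections from $j$ elements onto $k$ elements. It is zero for $j<k$ and positive otherwise, and
$$F_0\equiv-\kappa_{k+1}\,y^Y\sum_{J\subseteq V}\operatorname{sur}(|J|,k)\prod_{v\in J}y_v .$$

For each variable $y$, the coefficient of the monomial $y^2$ in $F_0$ is polynomially bounded, since the number of terms and their exponents are. Let $K$ be one more than the largest absolute value of these coefficients, and put
$$F=F_0+\sum_{\{u,v\}\in E}y_uy_v+K\sum_yy^2,$$
where the last sum ranges over all variables. This is a sum of polynomially many terms.

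Every $y^2$ has a positive coefficient in $F$. So a minimal monomial which is not square-free is some $y^2$, and its coefficient is positive. The square-free monomials of $F$ are the $y_uy_v$ for edges, with coefficient $1$, and the $y^Y\prod_{v\in J}y_v$ for $|J|\ge k$, with negative coefficients. One of the latter is minimal exactly when $|J|=k$ and $J$ contains no edge. By Lemma 6, dominance fails if and only if the graph has an independent set of size $k$.

(3) Under the Exponential Time Hypothesis, 3-colourability of $n$-vertex graphs cannot be decided in time $2^{o(n)}$ (Impagliazzo et al., 2001). Split the vertices into $k\le\lceil\sqrt n\rceil$ nonempty groups of size at most $\lceil\sqrt n\rceil$. Let $V_i$ be the set of proper 3-colourings of the $i$-th group; we may assume it is nonempty. Let $E$ be the set of conflicting pairs of colourings of different groups. Put
$$g_i=\prod_{v\in V_i}(1+y_v)-1,\qquad F=-\prod_ig_i+2\sum_{\{u,v\}\in E}y_uy_v\prod_{i:\;u,v\notin V_i}g_i .$$

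Every monomial of $F$ contains a variable from each $V_i$. A monomial with exactly one variable from each has coefficient $2e-1\neq0$, where $e$ is its number of conflicts. These are therefore the minimal monomials, and one has a negative coefficient if and only if the graph is 3-colourable.

Expanding each $g_i$ as a difference of two terms gives at most $(2|E|+1)2^k$ terms, all with $a_i+b_i\le1$. Lemma 6 yields schemas of size $L=2^{O(\sqrt n)}$, for which time $L^{o(\log L)}$ would be $2^{o(n)}$.

(4) For a propositional formula $\varphi$, take a table with one nullable column for each variable. Require each column to be null or equal to one fixed constant, and require $\varphi$, reading each variable as "the column IS NULL". The polynomial of this table is the number of models of $\varphi$. So dominance compares the numbers of models of two formulae, which is PP-hard. ∎

## 6. Encodings beyond the Algebra

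A mapping between instances is *generic* if it commutes with all $Z$-permutations, for some finite $Z$. Algebraic mappings are generic. We now show that generic mappings can do strictly more.

An injective generic mapping preserves the symmetries of an instance exactly. The difficulty is therefore to reproduce, with one table linking two types, the symmetries that many such tables define. We use invariant relations in the manner of Wielandt (1969), together with the following lemma, for which we know no earlier source.

Let a finite group $\Gamma$ act on finite sets $A$ and $B$, and let $G\le\Gamma$. Call a group $H$ with $G\le H\le\Gamma$ *admissible* if it has the same orbits as $G$ on $A\times A$ and on $B\times B$.

**Lemma 8 (One link suffices).** *There is a $G$-invariant relation $E\subseteq A\times B$ such that every admissible group which preserves $E$ has the same orbits as $G$ on $A\times B$.*

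*Proof.* Let $\mathcal V$ be the space of $G$-invariant real $A\times B$ matrices. For admissible $H$, let $\mu_H:\mathcal V\to\mathcal V$ be the average over $H$. We first show that these operators commute.

For $M_1,M_2,M_3\in\mathcal V$, the square matrices $M_1M_2^{\top}$ and $M_2^{\top}M_3$ are $G$-invariant, and hence $H$-invariant. So
$$\mu_H(M_1M_2^\top M_3)=\mu_H(M_1)\,M_2^\top M_3=M_1M_2^\top\,\mu_H(M_3).$$
For admissible $H$ and $H'$, both $\mu_H\mu_{H'}$ and $\mu_{H'}\mu_H$ therefore send $M_1M_2^\top M_3$ to $\mu_H(M_1)\,M_2^\top\,\mu_{H'}(M_3)$. These triple products span $\mathcal V$. Indeed, if $M\in\mathcal V$ is orthogonal to all of them for the trace inner product, then $0=\langle M,MM^\top M\rangle=\|M^\top M\|^2$, so $M=0$. Hence the operators commute.

Apply this to the indicator matrix of a $G$-orbit $O$. Its image under $\mu_H$ is a positive multiple of the indicator of the $H$-orbit containing $O$. We obtain, for admissible $H$ and $H'$:

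(∗) if $H'$ preserves $O$, then it preserves the $H$-orbit containing $O$.

Now choose $G$-orbits $O_1,O_2,\dots$ in $A\times B$ and admissible groups $H_1,H_2,\dots$, for as long as possible, so that $H_j$ preserves each of $O_1,\dots,O_{j-1}$ but not $O_j$. The orbits are distinct, so the process stops after some number $r\ge0$ of steps. Let $E=O_1\cup\dots\cup O_r$, and let $H$ be admissible and preserve $E$.

If $H$ preserves each $O_i$, then it preserves every $G$-orbit, because the process has stopped. Otherwise some $H$-orbit $C$ is a union of at least two of the $O_i$. Let $j$ be the largest index among them. The group $H_j$ preserves all the others, and by (∗) it preserves $C$. So it preserves $O_j$, a contradiction. ∎

For $a,b\ge1$, let $\mathcal T_{a,b}$ be the classical schema with three tables: $R_0$ has $a$ TEXT and $b$ INTEGER columns, $R_1$ has $4a$ TEXT columns, and $R_2$ has $4b$ INTEGER columns.

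**Theorem 4.** *Let $\mathcal S$ be any schema over these two types in which each table has at most $a$ TEXT columns and at most $b$ INTEGER columns. There is a computable generic injection from the instances of $\mathcal S$ to those of $\mathcal T_{a,b}$, with a computable generic left inverse.*

*Proof.* Let $\mathcal S$ have $s\geq1$ tables. Choose $Z$ containing its constants, with exactly $c\geq2^{a+b}s$ values of each type. Fix finite sets $X$ of strings and $Y$ of integers outside $Z$, and let $\Gamma=\mathrm{Sym}(X)\times\mathrm{Sym}(Y)$. Let $\mathcal I$ and $\mathcal J$ be the sets of instances of $\mathcal S$ and of $\mathcal T_{a,b}$, respectively, whose values outside $Z$ are exactly $X\cup Y$.

*Reduction to counting.* It suffices to find a $\Gamma$-equivariant injection $\mathcal I\to\mathcal J$. Indeed, we can then fix one for each pair $(|X|,|Y|)$ by exhaustive search and transport it along renamings. By equivariance, the result does not depend on the renaming. The left inverse is obtained in the same way, sending instances outside the image to the empty instance.

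An orbit whose stabilisers are conjugate to $G$ is isomorphic to $\Gamma/G$, and the number of its elements with stabiliser exactly $G$ depends only on $G$. It thus suffices to show, for each $G\le\Gamma$, that $\mathcal J$ has at least as many elements with stabiliser $G$ as $\mathcal I$ has. We may assume that some $I_0\in\mathcal I$ has stabiliser $G$.

*An instance of the target with stabiliser $G$.* Put $A=X^a$ and $B=Y^b$, and define $J_0$ as follows. The table $R_0$ holds the relation $E$ of Lemma 8. Number the $G$-orbits on $A\times A$, and let $R_1$ hold all $(p,q)\in(A\times A)^2$ such that the number of the orbit of $p$ is at most that of $q$. Define $R_2$ likewise from $B\times B$. All values of $X\cup Y$ occur in $J_0$, and no element of $Z$ does.

Let $H\geq G$ be the stabiliser of $J_0$. A permutation which preserves a finite total preorder preserves each of its classes, so $H$ is admissible. By Lemma 8, it also has the same orbits as $G$ on $A\times B$. The values outside $Z$ in any fact of $I_0$, if there are any, can be listed with repetitions as an element of $A\times B$, $A\times A$ or $B\times B$. Each element of $H$ therefore agrees on that fact with some element of $G$. So $H$ preserves $I_0$, and $H=G$.

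*Enough such instances.* Let $\Omega$ be the set of facts of $R_1$ and $R_2$ over $X\cup Y\cup Z$ which contain an element of $Z$. For each $G$-invariant $W\subseteq\Omega$, the instance $J_0\cup W$ belongs to $\mathcal J$. Its stabiliser is exactly $G$, since $J_0$ is its set of facts without elements of $Z$.

Every element of $\mathcal I$ with stabiliser $G$ is a $G$-invariant subset of the set $\Omega'$ of facts of $\mathcal S$ over $X\cup Y\cup Z$. It remains to show that $G$ has at least as many orbits on $\Omega$ as on $\Omega'$.

Suppose $g\in G$ fixes $x$ strings and $y$ integers of $X\cup Y\cup Z$, so that $x,y\ge c$. The number of elements of $\Omega$ fixed by $g$ is
$$x^{4a}-(x-c)^{4a}+y^{4b}-(y-c)^{4b}\;\ge\;c\,(x^{4a-1}+y^{4b-1})\;\ge\;c\,(x^{2a}+y^{2b})\;\ge\;2c\,x^ay^b .$$
The number of elements of $\Omega'$ fixed by $g$ is at most $s(x+1)^a(y+1)^b\le c\,x^ay^b$. By Burnside's lemma, the number of orbits is the average number of fixed points, and the claim follows. ∎

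The table `s` of Section 1 is the case $a=2$, $b=1$.

**Corollary 2.** *Over one type, a generic injection from $\mathcal S$ to $\mathcal T$ exists if and only if $\mathcal S\preceq\mathcal T$. Over two types, there are classical schemas with a computable generic injection but no injective algebraic mapping.*

*Proof.* A generic mapping introduces no new values outside its set $Z$. So a generic injection gives $P_{\mathcal S}(m)\le P_{\mathcal T}(m)$ for all large $m$, and in one variable this is condition 1 of Theorem 1.

For two types, let $\mathcal S$ have two classical tables, each with one TEXT and one INTEGER column, and let $\mathcal T=\mathcal T_{1,1}$. Theorem 4 applies, while $P_{\mathcal T}-P_{\mathcal S}=x^4+y^4-xy$ has a negative maximal coefficient. ∎

## 7. Discussion and Further Work

The results give horizontal decomposition a precise status. It is the only classical schema equivalent to a plain schema with null values. For $n$ nullable columns of one type, it also has the fewest tables among constant-free encodings of arity at most $n$, but this optimality is caused entirely by instances with fewer than $n$ distinct values. More generally, joins and nested queries never enlarge the class of schemas in which a database can be stored: whenever the algebra can store it, a rewriting of individual rows can too.

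We have optimised schemas, and not the expressions which translate between them. The expressions of Lemma 2 may be exponentially long, and the encoding in part 3 of Theorem 2 may increase the number of rows by a polynomial whose degree depends on $n$. The trade-off between these costs and the number of tables remains to be studied.

Three extensions need new arguments. Unique and foreign key constraints make the rows of an instance depend on each other, so Lemma 3 no longer applies. Order comparisons invalidate Lemma 4. Finally, Theorem 4 gives only a sufficient condition for generic dominance, and we do not know whether generic dominance is decidable, even for classical schemas.
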